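# Banach's theorem for symmetric tensors on non-Euclidean complex spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Euclidean sphere, the multilinear form of a symmetric tensor attains its largest modulus at a tuple of equal vectors. We determine all real-analytic norms on $\mathbb C^n$ for which this theorem of Banach holds in some order $m\ge2$. They are the norms whose square has a Hessian $H$ satisfying $H(iw)\le K H(w)$ for some constant $K$. For such a norm the theorem holds in every sufficiently large order, and in those orders all maximizers of a nonzero tensor are symmetric up to phases. Sufficiency needs neither analyticity nor finite dimension, and the required order depends only on $K$. We also prove the same conclusion for every uniformly smooth, 2-uniformly convex complex space. Consequently, Banach's theorem holds in all large orders for the complex Schatten $p$-norms, $1<p<\infty$, with a threshold independent of the matrix size. A complex Banach lattice can be renormed to satisfy it in some order $m\ge 2$ if and only if it is superreflexive.

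**Key words.** symmetric tensor, Banach's theorem, spherical optimization, polarization constant, Schatten norm

**AMS subject classifications.** 15A69, 46G25, 46B20, 90C26

## 1. Introduction

Let $X$ be a complex normed space, for instance $\mathbb C^n$ with an arbitrary norm. We regard a symmetric tensor $\mathcal A$ of order $m$ as a bounded symmetric $m$-linear form on $X$. Two spherical optimization problems are attached to it:

$$\lambda(\mathcal A)=\sup\{|\mathcal Ax_1\cdots x_m| : \|x_1\|=\dots=\|x_m\|=1\},\tag{1}$$

$$\mu(\mathcal A)=\sup\{|\mathcal Ax^m| : \|x\|=1\}.\tag{2}$$

We say that $X$ has property $(B_m)$ if $\lambda(\mathcal A)=\mu(\mathcal A)$ for all symmetric $\mathcal A$ of order $m$. It has property $(S_m)$ if, in addition, every maximizer of (1) with $\mathcal A\ne0$ consists of multiples of one vector.

Banach [1] proved $(B_m)$ for real and complex Hilbert spaces. Equivalently, a best rank-1 approximation of a symmetric tensor can be chosen symmetric. Zhang, Ling and Qi [20] proved the real case in this form by repeatedly bisecting angles; see also Friedland [10]. They used it to replace polynomial optimization on the sphere by a multilinear problem, which can be treated one vector at a time. Complex Hilbert spaces have $(S_m)$ for $m\ge3$ [6, 13].

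On which other spheres is this replacement exact? The bisection argument relies on the inner product, and the published results for other norms are mostly obstructions or inequalities. One always has $\lambda\le (m^m/m!)\mu$. Over the reals, $(B_2)$ characterizes inner product spaces [3]. Over the complex numbers there are some further spaces with $(B_2)$, but their type and cotype indices must equal 2 [9]. Harris [12] and Sarantopoulos [19] bounded $\lambda/\mu$ on $L_p$; for fixed $p\ne2$ their bounds grow exponentially in $m$ (see [7]). Dimant, Galicer and Rodríguez [9] showed that the ratio grows subexponentially on each finite-dimensional complex space. For nonnegative tensors on $\ell_p$ with $p\ge2$, Nikiforov [16] proved equality.

In this paper we answer the question for real-analytic norms on $\mathbb C^n$, in the following sense. Either $(B_m)$ fails for every $m\ge2$, or $(S_m)$ holds for every large $m$. The second case occurs exactly when the curvatures of the norm in the directions $w$ and $iw$ are uniformly comparable. Both cases occur. In particular, every twice differentiable, strongly convex norm on $\mathbb C^n$ satisfies Banach's theorem in large orders, however far it is from being Euclidean.

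As in [20], the proof enlarges a block of equal arguments. Outside Hilbert space, forming the first block may cost a factor greater than one. Once the block is long, however, each further vector is absorbed with a factor at most one. The initial loss and the later gains are controlled by the same measure of how far apart the vectors are, so in large orders the gains cancel the loss completely.

Section 2 contains the characterization and two dimension-free sufficient conditions. Section 3 applies them to Schatten norms, Banach lattices and related optimization problems. Section 4 gives examples showing the role of the hypotheses.

We use the following notation. Scalars are complex unless stated otherwise, and $x^j$ stands for $j$ arguments equal to $x$. A *dual pair* $(y,\varphi)$ consists of $y\in X$ and $\varphi\in X^*$ with $\|y\|=\|\varphi\|=\varphi(y)=1$. When $\varphi$ is determined by $y$, we write $\varphi_y$. For a unit vector $x$ we put

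$$D_\varphi(x)=1-|\varphi(x)|.$$

If the norm is twice differentiable at $u\neq0$, we put $H_u(w)=\frac12\frac{d^2}{dt^2}\|u+tw\|^2\big|_{t=0}$. This is a positive semidefinite real quadratic form in $w$.

## 2. The spheres on which the two problems agree

The *complex condition number* $\kappa(X)$ is the least $K\ge1$ such that, for all $u,w\in X$, the convex function $g(s+it)=\|u+(s+it)w\|^2$ satisfies

$$\partial_t^2g\le K\,\partial_s^2g$$

in the sense of distributions. If there is no such $K$, we set $\kappa(X)=\infty$. For a norm that is $C^2$ away from the origin, the inequality says that $H_u(iw)\le KH_u(w)$ for all $u\ne0$ and all $w$. Passing to a subspace does not increase $\kappa$.

A norm on $\mathbb C^n$ has *finite type* if it is $C^\infty$ away from the origin and, whenever $\|u\|=1$ and $0\ne v\in\ker\varphi_u$, the function $t\mapsto\|u+tv\|^2-1$ vanishes to finite order at $t=0$. Every norm that is real-analytic away from the origin has finite type, because this function is then analytic on $\mathbb R$ and unbounded.

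**Theorem 2.1.** *Let $X$ be $\mathbb C^n$ with a real-analytic norm, or more generally a norm of finite type. The following are equivalent.*

1. *$X$ has $(B_m)$ for some $m\ge2$.*
2. *$X$ has $(S_m)$ for all sufficiently large $m$.*
3. *There is a constant $K$ such that $H_u(iw)\le KH_u(w)$ for all $u\ne0$ and all $w$.*

Clearly (2) implies (1). After some preparation in subsection 2.1, we show in subsection 2.2 that (3) implies (2), and in subsection 2.3 that (1) implies (3).

### 2.1. Two polarization estimates

The estimates of this subsection hold in every complex normed space.

**Lemma 2.1.** *If $E$ is a polynomial with $|E(\zeta)|\le M$ for $|\zeta|\le e$, then $|aE(0)+E'(0)|\le e^{|a|-1}M$ for every $a\in\mathbb C$.*

*Proof.* Take $M=1$, $s=|a|$ and $t=|E(0)|$. The Schwarz–Pick lemma gives $|E'(0)|\le(1-t^2)/e$. It therefore suffices to show that $ets+1-t^2\le e^s$ for $0\le t\le1$.

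If $s\ge2/e$, the left side is largest at $t=1$, where it equals $es\le e^s$. If $s\le2/e$, it is at most $1+e^2s^2/4\le1+s+s^2/2\le e^s$. ∎

**Lemma 2.2.** *Let $(y,\varphi)$ be a dual pair and let $\mathcal Q$ be symmetric of order $k$. Let $x,x_1,\dots,x_k$ be unit vectors, and put $w=x-\varphi(x)y$ and $w_i=x_i-\varphi(x_i)y$. Then*

$$|\mathcal Qy^{k-1}x|\le\mu(\mathcal Q)\,e^{-D_\varphi(x)}\max_{|\zeta|\le e/k}\|y+\zeta w\|^k,\tag{3}$$

$$|\mathcal Qx_1\cdots x_k|\le\mu(\mathcal Q)\Big(\frac1k\sum_{i=1}^k\max_{|\zeta|\le3e^2}\|y+\zeta w_i\|\Big)^k.\tag{4}$$

*Proof.* For (3), apply Lemma 2.1 with $a=\varphi(x)$ and $E(\zeta)=\mathcal Q(y+\zeta w/k)^k$.

For (4), put $W=\sum_i\zeta_iw_i$ and

$$E(\zeta_1,\dots,\zeta_k)=\sum_{l=0}^k\frac1{l!}\,\mathcal Qy^{k-l}W^l .$$

Expanding each $x_i=\varphi(x_i)y+w_i$ shows that

$$\mathcal Qx_1\cdots x_k=\prod_{i=1}^k\big(\varphi(x_i)+\partial_{\zeta_i}\big)E\,\Big|_{\zeta=0}.$$

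By Lemma 2.1, applied in each variable, the modulus of this number is at most $\max_{|\zeta_i|\le e}|E|$.

Fix such $\zeta_i$. Put $r=3e/k$ and $(k)_l=k!/(k-l)!$. Comparing coefficients gives

$$E=\frac1{2\pi}\int_0^{2\pi}\mathcal Q(y+re^{i\theta}W)^k\Big(1+2\sum_{l=1}^k\frac{\cos l\theta}{r^l(k)_l}\Big)\,d\theta .$$

Since $(k)_l\ge (k!)^{l/k}\ge(k/e)^l$, we have $r^l(k)_l\ge3^l$. The weight in the integral is thus nonnegative, and its mean is 1. Finally, $y+re^{i\theta}W$ is the average of the vectors $y+kre^{i\theta}\zeta_iw_i$, and $|kr\zeta_i|\le3e^2$. The triangle inequality gives (4). ∎

### 2.2. Proof of sufficiency

**Theorem 2.2.** *Let $X$ be a complex normed space of any dimension with $K=\kappa(X)<\infty$. Then $X$ has $(S_m)$ for every $m\ge\exp(25K^{3/2})$.*

We need a growth estimate for convex functions in the plane. It is a form of the quasisymmetry of $\delta$-monotone maps studied by Kovalev [14]; we give a direct proof. Put

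$$\Lambda=e^{\pi\sqrt K/2},\qquad \omega(s)=\max\{s^{1+1/K},s^{1+K}\}.$$

**Lemma 2.3.** *Let $g:\mathbb C\to[0,\infty)$ be convex with $g(0)=0$. Suppose that $\partial_{ih}^2g\le K\partial_h^2g$ in the sense of distributions, for every unit direction $h$. Then $g(\zeta)\le3\,\omega(2\Lambda|\zeta|)\,g(1)$ for all $\zeta$.*

*Proof.* Let $g_\varepsilon$ be the convolution of $g$ with a standard nonnegative mollifier of radius $\varepsilon$. The eigenvalues of its Hessian satisfy $0\le\alpha_2\le\alpha_1\le K\alpha_2$.

Let $M_\varepsilon(r)$ and $M(r)$ be the means of $g_\varepsilon$ and $g$ on the circle $|\zeta|=r$. Then $M_\varepsilon''(r)$ and $M_\varepsilon'(r)/r$ are the means of the Hessian in the radial and tangential directions, respectively. Hence

$$0\le \frac{M_\varepsilon'(r)}{Kr}\le M_\varepsilon''(r)\le\frac{KM_\varepsilon'(r)}r .$$

So $r^{-1/K}M_\varepsilon'$ is nondecreasing and $r^{-K}M_\varepsilon'$ is nonincreasing. Integrating and letting $\varepsilon\to0$, we obtain $M(sr)\le\omega(s)M(r)$ for all $r,s>0$.

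Since $g$ is nonnegative and subharmonic, the Poisson formula now gives

$$g(\zeta)\le3M(2|\zeta|)\le3\,\omega(2\Lambda|\zeta|)\,M(1/\Lambda).\tag{5}$$

In particular $g(\zeta)=o(|\zeta|)$ at the origin, so $\nabla g_\varepsilon(0)\to0$.

It remains to show that $M(1/\Lambda)\le g(1)$. Let $S$ be a value of the Hessian of $g_\varepsilon$, and let $h$ have coordinates $(h_1,h_2)$ in an orthonormal eigenbasis of $S$. With the real inner product,

$$|\langle Sh,ih\rangle|\le\alpha_1|h_1h_2|\le\tfrac{\sqrt K}2\,(\alpha_1h_1^2+\alpha_2h_2^2)=\tfrac{\sqrt K}2\langle Sh,h\rangle .$$

Let $G_\varepsilon$ be $g_\varepsilon$ minus its affine Taylor polynomial at 0. Integrating the last inequality along rays gives $|\partial_\theta G_\varepsilon|\le\frac{\sqrt K}2\,r\partial_rG_\varepsilon$. Therefore $G_\varepsilon$, and in the limit $g$, is nondecreasing along the spirals $\tau\mapsto\zeta e^{(\sqrt K/2\pm i)\tau}$.

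If $|\zeta|=1/\Lambda$, one of these two spirals meets $(0,1]$ at a time $\tau\in[0,\pi]$. By convexity, $g\le g(1)$ on that interval. Thus $g(\zeta)\le g(1)$, and (5) finishes the proof. ∎

*Proof of Theorem 2.2.* Let $(y,\varphi)$ be a dual pair, $x$ a unit vector and $w=x-\varphi(x)y$. We claim that

$$\|y+\zeta w\|\le1+\tfrac92\,\omega(2\Lambda|\zeta|)\,D_\varphi(x)\qquad(\zeta\in\mathbb C).\tag{6}$$

After rotating $x$, we may assume $\varphi(x)\ge0$. The function $g(\zeta)=\|y+\zeta w\|^2-1$ is nonnegative because $\varphi(y+\zeta w)=1$. It satisfies the other hypotheses of Lemma 2.3 by the definition of $\kappa(X)$, applied to the vectors $hw$. Also $y+w=x+D_\varphi(x)y$, so $g(1)\le3D_\varphi(x)$. Now (6) follows from $\sqrt{1+g}\le1+g/2$.

Put

$$k=\lceil2e\Lambda(18e\Lambda)^K\rceil,\qquad C=\tfrac92(6e^2\Lambda)^{1+K}.$$

For $j\ge k$ and $|\zeta|\le e/j$, the right side of (6) is at most $1+D_\varphi(x)/(2j)$. Lemma 2.2 therefore gives

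$$|\mathcal Qy^{j-1}x|\le e^{-D_\varphi(x)/2}\mu(\mathcal Q)\qquad\text{for $\mathcal Q$ of order } j\ge k,\tag{7}$$

$$|\mathcal Qx_1\cdots x_k|\le\exp\Big(C\sum_{i=1}^kD_\varphi(x_i)\Big)\mu(\mathcal Q)\qquad\text{for $\mathcal Q$ of order }k.\tag{8}$$

Moreover, if $D_\varphi(x)=0$, then letting $|\zeta|\to\infty$ in (6) shows that $w=0$, so $x$ is a multiple of $y$.

Taking logarithms shows that $(2C+2)k\le\exp(25K^{3/2})$. Let $m\ge(2C+2)k$, let $\mathcal A$ be symmetric of order $m$, and let $x_1,\dots,x_m$ be unit vectors. Restricting $\mathcal A$ to their span, we may assume that $X$ has finite dimension. Define

$$R=\min_{|I|=k}\ \min_{\|\varphi\|=1}\ \sum_{i\in I}D_\varphi(x_i).$$

Let $I$ and $\psi$ attain the minimum, and choose $u$ so that $(u,\psi)$ is a dual pair. For $S\subseteq I^c$, write $x_S$ for the arguments $x_i$ with $i\in S$, and put

$$V(S)=\max_{\|y\|=1}|\mathcal Ay^{m-|S|}x_S| .$$

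Then $V(\emptyset)=\mu(\mathcal A)$, and (8) gives $|\mathcal Ax_1\cdots x_m|\le e^{CR}V(I^c)$.

Let $S\ne\emptyset$, and choose a dual pair $(y,\varphi)$ with $y$ attaining $V(S)$. By (7),

$$V(S)\le e^{-D_\varphi(x_i)/2}\,V(S\setminus\{i\})\qquad\text{for every }i\in S.\tag{9}$$

In particular, $V(S)\le\mu(\mathcal A)$ for all $S\subseteq I^c$. If $|S|\ge k$, the definition of $R$ provides an $i\in S$ with $D_\varphi(x_i)\ge R/k$. Starting from $S=I^c$, we can remove such an index $m-2k+1$ times. Hence

$$|\mathcal Ax_1\cdots x_m|\le\exp\Big(CR-\frac{(m-2k+1)R}{2k}\Big)\mu(\mathcal A)\le e^{-R/(2k)}\mu(\mathcal A).$$

This proves $(B_m)$.

Suppose now that $|\mathcal Ax_1\cdots x_m|=\mu(\mathcal A)>0$. Then $R=0$, so $x_i$ is a multiple of $u$ for every $i\in I$. For $l\notin I$, (7) gives

$$\mu(\mathcal A)=|\mathcal Au^kx_{I^c}|\le e^{-D_\psi(x_l)/2}V(I^c\setminus\{l\})\le e^{-D_\psi(x_l)/2}\mu(\mathcal A).$$

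Thus $D_\psi(x_l)=0$, and $x_l$ is a multiple of $u$ as well. ∎

*Remark 2.1.* Suppose the norm is $C^2$ away from the origin and $a\|w\|^2\le H_u(w)\le b\|w\|^2$ with $a>0$. Then $g(\zeta)\le(b/a)|\zeta|^2g(1)$ can replace Lemma 2.3. Both $k$ and $C$ become $O(b/a)$, so an order $m=O((b/a)^2)$ suffices.

### 2.3. Proof of necessity

**Theorem 2.3.** *Let $X$ be $\mathbb C^n$ with a norm of finite type. There is $\beta>0$, depending only on $X$, such that $(B_m)$ with $m\ge 2$ implies $\kappa(X)\le1+\binom m2/\beta$.*

*Proof.* We first show that there is $c>0$ such that

$$\|u+v\|^2\ge1+cH_u(v)\qquad\text{whenever }\|u\|=1,\ \varphi_u(v)=0,\ \|v\|\le3.\tag{10}$$

This is a standard property of convex functions of finite type; compare [5].

Let $u$ and $v\in\ker\varphi_u$ be unit vectors, and put $f(t)=\|u+tv\|^2-1$. These pairs form a compact set. Hence there are $d$ and $c_0>0$, independent of the pair, with $\sum_{j=2}^d|f^{(j)}(0)|\ge c_0$. Let $p$ be the Taylor polynomial of $f''$ of degree $d-2$. Since $f''\ge0$, for $0<t\le1$ we have

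$$f(t)=\int_0^t(t-s)|f''(s)|\,ds\ge\int_0^t(t-s)|p(s)|\,ds-C_1t^{d+1}\ge c_1\sum_{j=2}^d|f^{(j)}(0)|t^j-C_1t^{d+1}.$$

The last step uses scaling and the equivalence of norms on polynomials of bounded degree. The constants do not depend on the pair. The sum is at least $c_0t^d$, so for some fixed $t_0>0$ we get $f(t)\ge\frac12c_1f''(0)t^2$ on $[0,t_0]$. For $t_0\le t\le3$ use $f(t)\ge f(t_0)$. This proves (10).

Choose $L$ with $H_u(v)\le L^2\|v\|^2$ for all $u\neq 0$ and $v$, and put

$$\beta=\min\{c/4,\ 2/(9L^2)\}.$$

Fix a unit vector $u$, and write $\varphi=\varphi_u$ and $H=H_u$. Let $w\in\ker\varphi$ with $H(iw)>0$. Denoting the polar form of $H$ by $H(\cdot,\cdot)$, define a complex-linear functional $\ell$ by

$$\ell(u)=0,\qquad\operatorname{Re}\ell(v)=H(v,iw)/\sqrt{H(iw)}\quad(v\in\ker\varphi).$$

On $\ker\varphi$ we have $(\operatorname{Re}\ell(v))^2\le H(v)$, and therefore $|\ell(v)|\le L\|v\|$. Also $(\operatorname{Im}\ell(w))^2=H(iw)$, so

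$$-\operatorname{Re}\big(\ell(w)^2\big)\ge H(iw)-H(w).\tag{11}$$

We claim that $q=\varphi^2+\beta\ell^2$ satisfies $|q(z)|\le\|z\|^2$. By homogeneity and continuity it suffices to take $z=u+v$ with $v\in\ker\varphi$. If $\|v\|\le3$, then $\beta|\ell(v)|^2\le2$, and (10) gives

$$|q(z)|^2=1+2\beta\operatorname{Re}(\ell(v)^2)+\beta^2|\ell(v)|^4\le1+4\beta(\operatorname{Re}\ell(v))^2\le\|z\|^2\le\|z\|^4 .$$

If $\|v\|\ge3$, then $|q(z)|\le1+\frac29\|v\|^2\le\frac49\|v\|^2\le\|z\|^2$. This proves the claim.

Let $\mathcal A$ be the symmetric tensor with $\mathcal Az^m=\varphi(z)^{m-2}q(z)$. Then $\mu(\mathcal A)=1$, and for real $t$,

$$\mathcal Au^{m-2}(u+tw)(u-tw)=1-\beta\tbinom m2^{-1}t^2\ell(w)^2 .$$

By $(B_m)$, the real part of this number is at most $\|u+tw\|\,\|u-tw\|=1+t^2H(w)+o(t^2)$. Together with (11), this yields

$$H(iw)\le\Big(1+\tbinom m2/\beta\Big)H(w)\qquad(w\in\ker\varphi).$$

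Finally, for $a\in\mathbb C$ and $w\in\ker\varphi$ we have

$$\|u+t(au+w)\|^2=|1+ta|^2\,\|u+tw/(1+ta)\|^2 .$$

Hence $H(au+w)=|a|^2+H(w)$, and the inequality extends to all of $X$. ∎

This completes the proof of Theorem 2.1.

### 2.4. Norms without second derivatives

There is a second sufficient condition, which can hold even when $\kappa(X)=\infty$. Recall that $X$ is *2-uniformly convex* if, for some $c>0$,

$$1-\|(x+y)/2\|\ge c\|x-y\|^2\qquad\text{for all unit vectors }x,y.$$

**Theorem 2.4.** *Every uniformly smooth, 2-uniformly convex complex normed space has $(S_m)$ for all sufficiently large $m$. The threshold depends only on $c$ and the modulus of smoothness.*

*Proof.* Both hypotheses pass to subspaces, so we may assume that $X$ has finite dimension. Let $\lambda(\mathcal A)=1$, and let $(x_1,\dots,x_m)$ be a maximizer of (1). It suffices to show that the $x_i$ are proportional.

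For unit vectors put $d(x,y)=\min_{|a|=1}\|x-ay\|$. Rotating $x$ so that $\varphi_y(x)\ge0$ and evaluating $\varphi_y$ at $(x+y)/2$, we find

$$1-|\varphi_y(x)|\ge2c\,d(x,y)^2.\tag{12}$$

By uniform smoothness there is a function $\sigma$, with $\sigma(t)\to0$ as $t\to0$, such that $\|y+w\|\le1+t\sigma(t)$ whenever $\|y\|=1$, $\varphi_y(w)=0$ and $\|w\|\le t$.

Fix $0<\varepsilon<c/4$ and put $r=4/\varepsilon$. Choose $k$ so that $\exp\big(2r\sigma(2r/(k+1))\big)\le2$. Put $\delta=\varepsilon/k$ and $\eta=2c\delta^2$.

*Step 1: for large $m$, some unit vector $y$ satisfies $d(x_i,y)\le\delta$ for at least $k+2$ indices $i$.*

Suppose not. By (12), for every $y$, each set of $k+2$ indices contains an $i$ with $D_{\varphi_y}(x_i)\ge\eta$. Choose $l$ such that $2e\,\sigma(2e/j)\le\eta/2$ for all $j\ge l$. Define $V(S)$ as in subsection 2.2, for $S\subseteq\{l+1,\dots,m\}$.

By (3), whenever $|S|\ge k+2$ there is an $i\in S$ with $V(S)\le e^{-\eta/2}V(S\setminus\{i\})$. The classical bound $\lambda\le e^l\mu$ in order $l$ gives $1\le e^lV(\{l+1,\dots,m\})$. Also $V(S)\le\lambda(\mathcal A)=1$ for every $S$. Hence

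$$1\le\exp\big(l-(m-l-k-1)\eta/2\big),$$

which is false for large $m$.

*Step 2: fixing all but two arguments leaves a form that is nearly of rank one.*

Take any two entries $x,x'$ of the maximizer. By Step 1, there are $k$ further entries within $d$-distance $\delta$ of $y$. Fix the remaining $m-k-2$ entries in $\mathcal A$. This gives a symmetric $\mathcal Q$ of order $k+2$ with $\lambda(\mathcal Q)=1$.

Let $\varphi_y(w)=0$, $\|w\|\le2$ and $\|v\|\le1$. Cauchy's estimate for $\zeta\mapsto\mathcal Q(y+\zeta w/(k+1))^{k+1}v$ on $|\zeta|=r$ gives

$$|\mathcal Qy^kwv|\le2/r=\varepsilon/2 .$$

Using this once in each of the two free arguments, we see that the bilinear form $\mathcal Qy^k$ is within $\varepsilon$ of $(\mathcal Qy^{k+2})\,\varphi_y\otimes\varphi_y$ in norm.

Let $B$ be the bilinear form obtained from $\mathcal A$ by fixing all entries except $x$ and $x'$. Replacing the $k$ nearby entries by unimodular multiples of $y$ changes $B$ by at most $k\delta=\varepsilon$. Thus

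$$\|B-b\,\varphi_y\otimes\varphi_y\|\le2\varepsilon\qquad\text{for some }|b|\le1.\tag{13}$$

*Step 3: a determinant.*

After multiplying $B$ by a phase, $B(x,x')=1=\|B\|$. Then $B(\c,x')=\varphi_x$, so $B(x',x')=\varphi_x(x')$. Put

$$\Delta=B(x,x)B(x',x')-B(x,x')^2 .$$

By (12), $|\Delta|\ge1-|\varphi_x(x')|\ge2c\,d(x',x)^2$.

Choose $|a|=1$ so that $v=x'-ax$ has norm $d(x',x)$. Then also $\Delta=B(x,x)B(v,v)-B(x,v)^2$. This expression vanishes for the rank-one form in (13), so $|\Delta|\le8\varepsilon\,d(x',x)^2$. As $8\varepsilon<2c$, we conclude that $d(x',x)=0$. ∎

## 3. Applications and related optimization problems

The condition $\kappa(X)<\infty$ is inherited from a Hilbert endpoint in complex interpolation. The proof uses Stein's method of analytic families [4] to obtain a two-point inequality with an imaginary parameter, of the kind used by Beckner [2].

**Proposition 3.1.** *Let $(Y,\mathcal H)$ be a compatible couple of complex Banach spaces, where $\mathcal H$ is a Hilbert space, and let $0<\theta<1$. If $X$ is a subspace of a quotient of $[Y,\mathcal H]_\theta$, then $\kappa(X)\le\cot^2(\pi\theta/4)$.*

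*Proof.* Consider the map $S_z(u+w,u-w)=(u+zw,u-zw)$ on pairs of vectors, equipped with the $\ell_2$-sum norm. For $z\in[-1,1]$ it is a convex combination of the identity and the swap, so it is a contraction over $Y$. For $|z|\le1$ it is a contraction over $\mathcal H$, by the parallelogram law.

The function $z(s)=i\tan(\pi s/4)$ is analytic and bounded by 1 on the strip $0\le\operatorname{Re}s\le1$, and it is real when $\operatorname{Re}s=0$. Complex interpolation commutes isometrically with $\ell_2$-sums. Therefore $S_{z(\theta)}$ is a contraction over $[Y,\mathcal H]_\theta$. With $\eta=\tan(\pi\theta/4)$, this reads

$$\|u+i\eta w\|^2+\|u-i\eta w\|^2\le\|u+w\|^2+\|u-w\|^2 .\tag{14}$$

Inequality (14) passes to subspaces. It passes to quotients by lifting $u+w$ and $u-w$.

For $g(\zeta)=\|u+\zeta w\|^2$ and $\tau>0$, (14) gives

$$g(\zeta+i\eta\tau)+g(\zeta-i\eta\tau)\le g(\zeta+\tau)+g(\zeta-\tau).$$

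Subtract $2g(\zeta)$, divide by $\tau^2$ and let $\tau\to0$. The result is $\eta^2\partial_t^2g\le\partial_s^2g$ in the sense of distributions. ∎

**Corollary 3.1.** *Let $1<p<\infty$ and $p_*=\max\{p,p/(p-1)\}$. The complex Schatten class $S_p$ has $(S_m)$ for every $m\ge\exp(7p_*^3)$, regardless of the matrix size. The same holds for $L_p(\mathcal M)$ with $\mathcal M$ a semifinite von Neumann algebra, and for all subspaces and quotients of these spaces.*

*Proof.* For $p\ne2$, the space $L_p(\mathcal M)$ is isometrically $[L_1,L_2]_\theta$ or $[L_\infty,L_2]_\theta$ with $\theta=2/p_*$ [18]. Hence $\kappa\le(2p_*/\pi)^2$. This bound also holds for $p=2$, where $\kappa=1$. Apply Theorem 2.2. ∎

For Banach lattices, we can also decide when Banach's theorem can be achieved by an equivalent norm.

**Theorem 3.1.** *For a complex Banach lattice $X$, the following are equivalent.*

1. *Some equivalent norm has $(B_m)$ for some $m\ge2$.*
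2. *Some equivalent norm has $(S_m)$ for all sufficiently large $m$.*
3. *$X$ is superreflexive.*

*Proof.* We use three classical facts.

- A Banach space has type greater than 1 if and only if its dual does. If it does not, it contains almost isometric copies of $\ell_1^n$ for every $n$ [8, Chapter 13].
- A Banach lattice is superreflexive if and only if it has type greater than 1. In that case it has an equivalent lattice norm that is $p$-convex and $p/(p-1)$-concave with constants 1, for some $1<p<2$ [15, Sections 1.d and 1.f].
- A complex lattice with such a norm is isometric to a space $[Y,\mathcal H]_\theta$, with $\mathcal H$ a Hilbert space and $0<\theta<1$ [17].

By the last two facts, Proposition 3.1 and Theorem 2.2, (3) implies (2). Clearly (2) implies (1).

For the remaining implication, we first show that $\ell_\infty^{2m+1}$ fails $(B_m)$. Index the coordinates by the $(2m+1)$st roots of unity $z$. Put $x_1(z)=z$, $x_2(z)=\bar z$, and $x_i=1$ for $i>2$. Let $\mathcal S$ be the symmetrization of $x_1\otimes\dots\otimes x_m$.

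If $(B_m)$ held, the separation theorem would express $\mathcal S$ as a convex combination $\sum_lc_l\,y_l^{\otimes m}$, with $c_l>0$ and $\|y_l\|_\infty\le1$. All diagonal entries of $\mathcal S$ equal 1, so $y_l(z)^m=1$ for all $l$ and $z$. The entries at $(z,\dots,z,z')$ then give

$$\sum_lc_l\,\overline{y_l(z)}\,y_l(z')=\frac1m\sum_{i=1}^m\overline{x_i(z)}\,x_i(z').$$

These equal positive semidefinite matrices have the same range, so the $y_l$ and the $x_i$ span the same space. Hence some $y_l$ is a nonconstant function $a_0+a_1z+a_2\bar z$. Such a function takes each value at most twice on the circle. But $y_l$ takes at most $m$ values on $2m+1$ points, a contradiction.

Now assume (1). As in [9], we pass to quotients. Property $(B_m)$ is inherited by quotients, because composition with a quotient map preserves both $\lambda$ and $\mu$. If $X^*$ contained almost isometric copies of $\ell_1^{2m+1}$, then $X$ would have quotients almost isometric to $\ell_\infty^{2m+1}$. In the limit, $\ell_\infty^{2m+1}$ would have $(B_m)$. So $X^*$ has type greater than 1, and the first two facts give (3). ∎

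We record two consequences for tensor optimization. The second extends to these norms the symmetry of nuclear decompositions, studied in the Euclidean case by Friedland and Lim [11].

**Proposition 3.2.** *Suppose that a norm on $\mathbb C^n$ has $(S_m)$.*

1. *If the norm depends only on the moduli of the coordinates, and $\mathcal A$ has nonnegative real entries, then (1) and (2) have the same optimal value when restricted to $\mathbb R^n$.*
2. *Let $\mathcal S=\sum_lc_l\,x_{l1}\otimes\dots\otimes x_{lm}$ be symmetric, with unit vectors $x_{li}$ and $c_l>0$. If $\sum_lc_l$ is minimal among such decompositions, then every term is symmetric.*

*Proof.* In the first statement, replacing each coordinate by its modulus preserves feasibility and does not decrease either objective. The real and complex optimal values therefore agree.

For the second, duality gives an $m$-linear form $\mathcal A$ with $\lambda(\mathcal A)\le1$ and $\langle\mathcal A,\mathcal S\rangle=\sum_lc_l$. Symmetrizing $\mathcal A$ preserves both properties. Each tuple $(x_{l1},\dots,x_{lm})$ is then a maximizer of (1), and $(S_m)$ applies. ∎

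## 4. Examples

*Example 4.1 (a strictly convex analytic norm that fails in every order).* On $\mathbb C^2$, define

$$N(z)^4=|z_1|^4+|z_2|^4+(\operatorname{Im}\bar z_1z_2)^2 .$$

In a direction $h$, the second derivative of $|z_j|^4$ is at least $4|z_jh_j|^2$. That of the last term is at least $-4|z_1z_2h_1h_2|$. Hence $N^4-\frac12(|z_1|^4+|z_2|^4)$ is convex, and $N$ is a strictly convex real-analytic norm.

At $u=e_1$ we have $H_u(e_2)=0$ and $H_u(ie_2)=\frac12$. By Theorem 2.1, $(B_m)$ fails for every $m\ge2$. So 2-uniform convexity cannot be weakened to uniform convexity in Theorem 2.4. Deleting the last term of $N^4$ gives the $\ell_4$-norm, which has $(S_m)$ for all large $m$.

*Example 4.2 (the regularity assumption in Theorem 2.1).* Since $N$ is smooth and strictly convex, with bounded Hessians $H_u$, its dual norm $N^*$ is uniformly smooth and 2-uniformly convex. By Theorem 2.4, $N^*$ has $(S_m)$ for all large $m$.

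On the dense set $z_1z_2\ne0$, the Hessian of $N^2/2$ is nonsingular. Its inverse is the Hessian of $(N^*)^2/2$ at the corresponding dual point. The condition $H(iw)\le KH(w)$ for all $w$ is preserved by inversion. If it held for $N^*$, it would hold for $N$ on this dense set, and by continuity at $e_1$. Thus $N^*$ has $\kappa=\infty$, and Theorem 2.1 does not extend to all $C^1$ norms.

*Example 4.3 (the threshold must be exponential).* Let $1<p<2$, and let $u$ be a unit vector of $\ell_p^n$ with no zero coordinate. For $v\in\ker\varphi_u$,

$$H_u(v)=\sum_j|u_j|^p\Big((p-1)\big(\operatorname{Re}(v_j/u_j)\big)^2+\big(\operatorname{Im}(v_j/u_j)\big)^2\Big).$$

It follows that $\kappa(\ell_p^n)\le K:=1/(p-1)$. Indeed, on a complex line the squared norm is $C^1$, and it is smooth off a finite set, so its Hessian has no singular part.

For the classical example $\mathcal Az^m=z_1\cdots z_m$ on $\ell_p^m$, one has $\lambda/\mu\ge m^{m/p}/m!$ [19]. Since $m!\le(m/2)^m$ for $m\ge6$, property $(B_m)$ fails when $6\le m<2^{K+1}$. Any threshold in Theorem 2.2 must therefore grow at least exponentially with $K$.

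*Example 4.4 (complex scalars are needed).* For small $\varepsilon>0$, the norm $\big((s^2+t^2)^2+\varepsilon s^2t^2\big)^{1/4}$ on $\mathbb R^2$ is analytic, and its square is strongly convex. Its unit ball lies in the Euclidean disc and touches the circle only at $\pm e_1$ and $\pm e_2$. Put

$$\mathcal Ax_1\cdots x_m=\operatorname{Im}\prod_{j=1}^m(s_j+it_j),\qquad x_j=(s_j,t_j).$$

Then $\mathcal Ae_1^{m-1}e_2=1$. For even $m$, the polynomial $\mathcal Ax^m$ vanishes at the four contact points, so $\mu(\mathcal A)<1$. The real version of $(B_m)$ thus fails in every even order.

**Final remark.** The characterization in Theorem 2.1 is limited to norms of finite type, and our positive results concern large orders. The best dimension-free threshold in Theorem 2.2 lies between $e^{cK}$ and $e^{25K^{3/2}}$ for some absolute $c>0$; we have not determined it. We also do not know whether Theorem 3.1 holds for all complex Banach spaces. If it does, then superreflexivity is exactly the property of satisfying Banach's theorem in some order $m\ge2$ after renorming.
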